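\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Finite fusion frames with nearly minimal Kaczmarz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized subspace actions are considered for weighted fusion frames of $N$ subspaces of dimension $k$ in $\R^d$ or $\C^d$, with $k$ and $d$ fixed. For $k\le d/2$ and noninteger $s>0$, it is shown that the best Kaczmarz bound of order $s$ exceeds that of the invariant distribution by a quantity of exact order $N^{-1-2s/(\beta(d-k))}$, where $\beta=1$ in the real case and $\beta=2$ in the complex case. For the logarithmic Kaczmarz bound and $k\le d/2$, the exact order is $1/N$. Fusion frames attaining these orders are built from division algebras over number fields. For $k>d/2$ and noninteger $s>0$, the same rate is shown to be impossible, and the optimal exponent is found for the two-sided deviation from tightness.
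\end{abstract}

\maketitle

\section{Introduction}

Fusion frames, introduced in \cite{CK}, describe a signal through its projections onto a redundant family of subspaces. Let $\Hb=\R$ or $\C$, let $\beta=\dim_\R\Hb$, and fix $1\le k<d$. Write $\Sb^{d-1}$ for the unit sphere of $\Hb^d$, $G(k,d)$ for the set of $k$-dimensional subspaces, and $P_W$ for the orthogonal projection onto $W$. Subspaces $V_1,\dots,V_N\in G(k,d)$ with weights $v_i>0$ form a {\em fusion frame} if $\sum_i v_i^2P_{V_i}$ is invertible, and a {\em tight} fusion frame if this operator is a multiple of the identity.

We identify a weighted family with the probability measure that gives $V_i$ mass proportional to $v_i^2$. Let $\mathcal M_N$ be the set of probability measures on $G(k,d)$ that are supported on at most $N$ subspaces.

\subsection{Subspace actions with finitely many subspaces}

Draw $W_1,W_2,\dots$ independently from a distribution $\mu$ on $G(k,d)$. The randomized subspace action method estimates $x\in\Hb^d$ from the data $P_{W_j}x$ by iterating
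\begin{equation}\label{alg}
x_j=x_{j-1}+P_{W_j}x-P_{W_j}x_{j-1}.
\end{equation}
Chen and Powell \cite{CP} analyze \eqref{alg} through the {\em Kaczmarz bound of order $s>0$} and the {\em logarithmic Kaczmarz bound}, which we index by $s=0$:
\begin{align*}
\alpha_s(\mu)&=\sup_{x\in\Sb^{d-1}}\Big(\int\dist(x,W)^{2s}\,d\mu(W)\Big)^{1/s},\\
\alpha_0(\mu)&=\sup_{x\in\Sb^{d-1}}\exp\int\log\big(\dist(x,W)^2\big)\,d\mu(W).
\end{align*}
They prove that $(\E\|x-x_j\|^{2s})^{1/s}\le\alpha_s(\mu)^j\|x-x_0\|^2$, with a logarithmic analogue for $s=0$. They also prove that the invariant probability measure $\Gamma_{k,d}$ minimizes every $\alpha_s$.

The invariant measure uses a continuum of subspaces, whereas a fusion frame has finitely many. The experiments in \cite[Section 7]{CP} compare it with frames of three, five and eight subspaces. This paper studies the unavoidable loss
$$E_s(N)=\inf_{\mu\in\mathcal M_N}\alpha_s(\mu)-\alpha_s(\Gamma_{k,d}).$$
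If $s$ is a positive integer, then $E_s(N)=0$ for large $N$ by Carath\'eodory's theorem; compare the tight $p$-fusion frames of Bachoc and Ehler \cite{BE}. We treat all other orders.

Earlier work concerns the two extreme values of $k$. The case $k=1$ is a projective version of Wagner's problem on sums of powers of distances to points of a sphere \cite{W1,W2}. The case $k=d-1$ is a weighted version of the $\ell_p$ polarization problem \cite{AN,JL}. Its two-sided form for $s=1/2$ in $\R^d$ is the approximation of the ball by zonotopes. There Bourgain, Lindenstrauss and Milman \cite{BLM} proved a lower bound of order $N^{-(d+2)/(2d-2)}$, and the upper bounds of \cite{BL,M,Si} culminated in a matching estimate. We know of no earlier determination of the rates for $2\le k\le d-2$.

The intermediate dimensions present a new difficulty. Spreading $N$ points evenly over the real Grassmannian resolves only the scale $N^{-1/(k(d-k))}$. To reach the optimal rate for $k\le d/2$, the subspaces must cover the sphere evenly down to the much smaller scale $N^{-1/(d-k)}$. Hopf fibrations produce such families, but a fibration by great $(k-1)$-spheres requires $k\in\{1,2,4,8\}$, see \cite{Ad}. We replace the real division algebras behind the Hopf fibrations by division algebras over $\Q$ and $\Q(i)$, which exist in every degree.

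\subsection{Overview and main results}

The contributions, stated precisely in Theorems \ref{main} and \ref{large}, are the following.
\begin{enumerate}
\item If $k\le d/2$ and $s\ge0$ is not a positive integer, then $E_s(N)$ has exact order $N^{-1-2s/(\beta(d-k))}$. One sequence of fusion frames attains this order for all such $s$.
\item If $k>d/2$ and $s>0$ is not an integer, then $E_s(N)$ has order at least $N^{-1-2s/(\beta k)}$, so the formula in (1) fails. Here we determine the optimal exponent for the two-sided deviation from tightness, but not the exact order of $E_s(N)$.
\end{enumerate}
The lower bounds limit the guarantees that Kaczmarz bounds can give. The actual error moments may decay faster, as in \cite[Example 3.5]{CP}.

Several ingredients are borrowed. The lower bounds build on the $L^1$ approach of \cite{W1} and the spherical harmonic argument of \cite{BLM}. Matrix lattices with nonvanishing determinant are familiar from space-time coding \cite{SRS,EK}, and our use of them is a noncommutative version of Frolov's cubature method \cite{F}. The random moment matching used for $k>d/2$ follows \cite{BL}.

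Section \ref{back-sec} fixes notation and states the theorems. Section \ref{lower-sec} proves the lower bounds. Section \ref{con-sec} gives the construction, and Section \ref{large-sec} modifies it for $k>d/2$. Section \ref{ex-sec} contains examples and questions.

\section{Potentials and Kaczmarz bounds}\label{back-sec}

Throughout, $n=d-k$ and $m=\max\{k,n\}$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,k,s$ and on fixed auxiliary cutoffs and exponents. They never depend on $N$, $\mu$, $x$ or a scale parameter. Norms of functions on $\Sb^{d-1}$ refer to the uniform probability measure $\sigma$.

\begin{definition}
The {\em potentials} of a finite measure $\mu$ on $G(k,d)$ are the functions on $\Sb^{d-1}$ given by
$$U_s^\mu(x)=\int\dist(x,W)^{2s}d\mu(W)\quad(s>0),\qquad U_0^\mu(x)=\int\log\big(\dist(x,W)^2\big)d\mu(W).$$
Let $\gamma_s$ be the constant value of $U_s^\mu$ for $\mu=\Gamma_{k,d}$. For $s>0$, the least {\em deviation from tightness} is
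$$T_s(N)=\inf_{\mu\in\mathcal M_N}\|U_s^\mu-\gamma_s\|_\infty.$$
\end{definition}

If one of $x,W$ is fixed and the other is uniformly distributed, then $\dist(x,W)^2$ has the beta distribution with parameters $(\beta n/2,\beta k/2)$. In particular,
\begin{equation}\label{tube}
\sigma\{x:\dist(x,W)\le\rho\}=\Gamma_{k,d}\{W:\dist(x,W)\le\rho\}\lesssim\rho^{\beta n},
\end{equation}
and $\int U_s^\mu\,d\sigma=\gamma_s$ for every probability measure $\mu$. The map $t\mapsto t^{1/s}$ is bi-Lipschitz on $[\gamma_s,1]$, and so is $t\mapsto e^t$ on $[\gamma_0,0]$. Hence
\begin{equation}\label{excess}
\alpha_s(\mu)-\alpha_s(\Gamma_{k,d})\asymp\sup_xU_s^\mu(x)-\gamma_s\ge\tfrac12\|U_s^\mu-\gamma_s\|_1 .
\end{equation}

\begin{theorem}\label{main}
Suppose that $1\le k\le d/2$ and that $s\ge0$ is not a positive integer. Then
$$\forall N\ge1,\qquad E_s(N)\asymp N^{-1-\frac{2s}{\beta(d-k)}}.$$
If $s>0$, then $T_s(N)$ has the same order. The upper bounds are attained by a sequence of measures that does not depend on $s$.
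\end{theorem}

\begin{theorem}\label{large}
Suppose that $d/2<k<d$ and that $s>0$ is not an integer. Let $\kappa=\frac{\beta d+4s}{2\beta k}$ and fix $\epsilon>0$. Then for all $N\ge1$,
$$N^{-\kappa}\lesssim T_s(N)\lesssim N^{-\kappa+\epsilon}\qquad\text{and}\qquad N^{-1-\frac{2s}{\beta k}}\lesssim E_s(N)\lesssim N^{-\kappa+\epsilon}.$$
\end{theorem}

\section{Lower bounds}\label{lower-sec}

In view of \eqref{excess}, the next result contains all the lower bounds in Theorems \ref{main} and \ref{large}.

\begin{theorem}\label{lower}
Suppose that $s\ge0$ is not a positive integer, and let $\mu\in\mathcal M_N$.
\begin{enumerate}
\item For every $1\le k<d$, we have $\|U_s^\mu-\gamma_s\|_1\gtrsim N^{-1-2s/(\beta n)}$.
\item If $k>n$ and $s>0$, then
$$\|U_s^\mu-\gamma_s\|_2\gtrsim N^{-\kappa}\qquad\text{and}\qquad\|U_s^\mu-\gamma_s\|_1\gtrsim N^{-1-2s/(\beta k)}.$$
\end{enumerate}
\end{theorem}

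A $k$-dimensional subspace of $\C^d$ is a $2k$-dimensional subspace of $\R^{2d}$, and this identification preserves $U_s^\mu$, $\gamma_s$ and the three exponents. We therefore assume $\Hb=\R$ in this section. Fix $s$ and $\mu$ as in the theorem, and put
$$a=n/2,\qquad b=k/2,\qquad\tau=2s+n,\qquad\eta=\|U_s^\mu-\gamma_s\|_1.$$

\subsection{Spherical harmonic expansions}

Let $\sigma_W$ be the uniform probability measure on $\Sb^{d-1}\cap W$, and let
$$\nu=\int\sigma_W\,d\mu(W),\qquad\nu^\perp=\int\sigma_{W^\perp}\,d\mu(W).$$
Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$. For odd $\ell$ it annihilates $\nu$, $\nu^\perp$ and $U_s^\mu$. Formulas of the following type are classical for cosine and Radon transforms, e.g., \cite{Ru}; we include the short proof. Here $(a)_j$ is the rising factorial.

\begin{lemma}\label{mult}
There is a constant $C_s\ne0$ such that for all $j\ge1$,
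$$\Pi_{2j}\nu^\perp=(-1)^j\frac{(b)_j}{(a)_j}\Pi_{2j}\nu,\qquad\Pi_{2j}U_s^\mu=\lambda_j\Pi_{2j}\nu,$$
where
$$\lambda_j=C_s\frac{\Gamma(j-s)\Gamma(j+b)}{\Gamma(j+a)\Gamma(j+a+b+s)}.$$
In particular, $|\lambda_j|\asymp j^{-\tau}$.
\end{lemma}

\begin{proof}
By linearity, take $\mu=\delta_W$, and let $t=\dist(x,W)^2$. On the sphere, the polynomials of degree at most $2j$ that are invariant under $O(W)\times O(W^\perp)$ are the polynomials in $t$ of degree at most $j$. So the invariant harmonics of degree $2j$ are the multiples of the Jacobi polynomial $p_j(t)$ defined by
$$t^{a-1}(1-t)^{b-1}p_j(t)=\frac1{(a)_j}\frac{d^j}{dt^j}\big[t^{a+j-1}(1-t)^{b+j-1}\big].$$
The three projections in the lemma are thus multiples of $p_j$, in proportion to the integrals of $p_j$ against $\nu$, $\nu^\perp$ and $U_s^\mu d\sigma$. The first two integrals are $p_j(0)=1$ and $p_j(1)=(-1)^j(b)_j/(a)_j$. For $s>0$, integrating by parts $j$ times shows that the third is
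$$\frac{(-s)_j}{(a)_j}\,\frac{\mathrm B(a+s,b+j)}{\mathrm B(a,b)},$$
where $\mathrm B$ is the beta function. The boundary terms vanish because $a,b>0$. For $s=0$ the same computation holds with $-(j-1)!$ in place of $(-s)_j$. Both expressions have the stated form, and $|\lambda_j|\asymp j^{-\tau}$ follows from Stirling's formula.
\end{proof}

Let $Q_r=\sum_\ell e^{-r\ell}\Pi_\ell$ be the Poisson semigroup. For $0<r\le1$ its kernel satisfies
\begin{equation}\label{poisson}
Q_r(x,y)=\frac{1-e^{-2r}}{\|x-e^{-r}y\|^d}\asymp\frac{r}{(r+\|x-y\|)^d}.
\end{equation}

\begin{lemma}\label{bern}
If $0<r\le1$, then $\|Q_r\nu-1\|_1\lesssim r^{-\tau}\eta$.
\end{lemma}

\begin{proof}
Define
$$R(z)=\frac{\Gamma(z+a)\Gamma(z+a+b+s)}{C_s\Gamma(z-s)\Gamma(z+b)},\qquad h_0=0,\qquad h_\ell=e^{-r\ell}R(\ell/2)\quad(\ell\ge1).$$
By Lemma \ref{mult}, $Q_r\nu-1=\sum_\ell h_\ell\Pi_\ell(U_s^\mu-\gamma_s)$. The function $R$ is holomorphic for $\operatorname{Re}z>0$ and is $O(|z|^\tau)$ for $\operatorname{Re}z\ge1$. Cauchy's estimates give $|R^{(i)}(y)|\lesssim y^{\tau-i}$ for $y\ge2$. Also $r^ie^{-r\ell}\lesssim(1+\ell)^{-i}e^{-r\ell/2}$. With $\Delta h_\ell=h_\ell-h_{\ell+1}$, it follows that
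$$|\Delta^dh_\ell|\lesssim(1+\ell)^{\tau-d}e^{-r\ell/2}.$$

By Kogbetliantz's theorem, see \cite[Section 2.4]{DX}, the Ces\`aro means $\mathcal C_\ell$ of order $d-1$ on $\Sb^{d-1}$ have nonnegative kernels. (For $d=2$ these are the Fej\'er means.) They are therefore contractions on $L^1$. Summing by parts $d$ times gives
$$\sum_\ell h_\ell\Pi_\ell=\sum_\ell\binom{\ell+d-1}{d-1}(\Delta^dh_\ell)\,\mathcal C_\ell.$$
The norm of this operator on $L^1$ is $\lesssim\sum_\ell(1+\ell)^{\tau-1}e^{-r\ell/2}\lesssim r^{-\tau}$.
\end{proof}

\subsection{Measures supported on finitely many subspaces}

\begin{lemma}\label{sparse}
There is $c_0\in(0,1]$, depending only on $d$, such that
$$\|Q_r\nu-1\|_1\ge1\ \text{ if }\ r=c_0N^{-1/n},\qquad\|Q_r\nu^\perp-1\|_1\ge1\ \text{ if }\ r=c_0N^{-1/k}.$$
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of unit vectors within distance $\rho$ of a subspace in the support of $\mu$. By \eqref{tube}, $\sigma(\mathcal T)\le1/4$ when $\rho$ is a small constant times $N^{-1/n}$. By \eqref{poisson}, the mass of $Q_r(\cdot,y)$ outside the $\rho$-ball about $y$ is $\lesssim r/\rho$. So $\int_{\mathcal T}Q_r\nu\,d\sigma\ge3/4$ for small $c_0$. Since $Q_r\nu-1$ has mean zero, the first claim follows. For the second, exchange the roles of $k$ and $n$.
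\end{proof}

These two lemmas suffice for part (1) of Theorem \ref{lower}. For part (2), passing from $\nu^\perp$ to $\nu$ yields only $L^2$ information. The next lemma converts it back to $L^1$ information, using the fact that $\nu$ is made of great subspheres.

\begin{lemma}\label{var}
Suppose $s>0$, and let $V(r)=\|Q_r\nu-1\|_2^2$. If $0<r\le1$, then $V(r)\lesssim r^{-\tau}\eta$.
\end{lemma}

\begin{proof}
If $y_0$ is a point of $\Sb^{d-1}\cap W$ nearest to $x$, then $\|x-y\|\asymp\dist(x,W)+\|y-y_0\|$ for all $y\in\Sb^{d-1}\cap W$. Integrating \eqref{poisson} over this $(k-1)$-sphere gives
\begin{equation}\label{qsig}
Q_r\sigma_W(x)\asymp r^{-n}\Big(\frac r{r+\dist(x,W)}\Big)^{n+1}.
\end{equation}
Let $B\ge2$. Until $B$ is chosen, all constants are independent of it. For $r\le1/B$, put $f=Q_r\nu$ and $g=Q_{Br}\nu$. By \eqref{qsig}, $f\lesssim B^ng$. By \eqref{poisson}, there is $C_1\ge1$ such that $g(x)\le C_1g(y)$ whenever $\|x-y\|\le Br$.

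Let $\Omega=\{g>2C_1\}$. Outside $\Omega$ we have $f\lesssim B^n$, so Lemma \ref{bern} gives
$$\int_{\Omega^c}(f-1)^2d\sigma\lesssim B^n\|f-1\|_1\lesssim B^nr^{-\tau}\eta.$$
Next let $g_*=g\mathbf 1_{\{g\ge2\}}$. If $x\in\Omega$, then $g_*\ge g(x)/C_1$ on the $Br$-ball about $x$, and $Q_{(B-1)r}(x,\cdot)$ gives this ball mass $\gtrsim1$. Thus $g\mathbf 1_\Omega\lesssim Q_{(B-1)r}g_*$. Self-adjointness and the semigroup property yield
$$\int_\Omega f^2d\sigma\lesssim B^n\int f\,Q_{(B-1)r}g_*\,d\sigma=B^n\int g\,g_*\,d\sigma\le4B^nV(Br).$$
Also $\sigma(\Omega)\le V(Br)$ and $(f-1)^2\le f^2+1$. Adding these estimates, we obtain
\begin{equation}\label{recur}
r^\tau V(r)\le CB^{-2s}(Br)^\tau V(Br)+CB^n\eta.
\end{equation}
Choose $B$ with $CB^{-2s}\le1/2$. For $1/B\le r\le1$, \eqref{qsig} gives $Q_r\nu\lesssim B^n$, so $r^\tau V(r)\lesssim B^n\eta$ by Lemma \ref{bern}. Iterating \eqref{recur} extends this bound to all $0<r\le1$.
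\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
{\em Step I.} With $r=c_0N^{-1/n}$, Lemmas \ref{bern} and \ref{sparse} give $\eta\gtrsim r^\tau\asymp N^{-1-2s/n}$. This is part (1).

{\em Step II.} Suppose $k>n$ and $s>0$. Let $r=c_0N^{-1/k}$ and $e_j=\|\Pi_{2j}\nu\|_2^2$. Lemmas \ref{sparse} and \ref{mult} give
\begin{equation}\label{energy}
1\le\|Q_r\nu^\perp-1\|_2^2\lesssim\sum_{j\ge1}j^{k-n}e^{-4rj}e_j.
\end{equation}
Since $k-n+2\tau=d+4s$, we have $j^{k-n}e^{-4rj}\lesssim r^{-d-4s}\lambda_j^2$. Hence
$$\|U_s^\mu-\gamma_s\|_2^2=\sum_{j\ge1}\lambda_j^2e_j\gtrsim r^{d+4s}\asymp N^{-2\kappa}.$$

{\em Step III.} Since $j^{k-n}e^{-2rj}\lesssim r^{n-k}$, inequality \eqref{energy} also gives
$$V(r/2)=\sum_{j\ge1}e^{-2rj}e_j\gtrsim r^{k-n}.$$
By Lemma \ref{var}, $\eta\gtrsim r^{\tau+k-n}=r^{2s+k}\asymp N^{-1-2s/k}$.
\end{proof}

\section{Fusion frames from division algebras}\label{con-sec}

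Both fields are allowed again. Let $\Mb=\Hb^{m\times m}$, viewed as a real Euclidean space of dimension $\beta m^2$ with inner product $\operatorname{Re}\operatorname{Tr}(X^*Y)$.

\subsection{A cubature formula on matrix space}

The following fact is classical.

\begin{lemma}\label{nvd}
There is a lattice $\mathcal O\subset\Mb$ of full rank such that $|\det\Xi|\ge1$ for every nonzero $\Xi\in\mathcal O$.
\end{lemma}

\begin{proof}
Let $K=\Q$ if $\Hb=\R$, and $K=\Q(i)$ if $\Hb=\C$. By the Albert--Brauer--Hasse--Noether classification, see \cite[Section 32]{Re}, there is a central division algebra $\mathcal A$ of degree $m$ over $K$ with local invariants $1/m$ and $-1/m$ at two finite places and $0$ at all other places. It splits at infinity, so $\mathcal A\otimes_\Q\R\cong\Mb$. An order $\mathcal O\subset\mathcal A$ is a lattice of full rank in $\Mb$. The determinant of a nonzero element of $\mathcal O$ is its reduced norm, which is a nonzero element of $\mathbb Z$ or $\mathbb Z[i]$.
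\end{proof}

For $L\ge1$, let $\Lambda_L$ be the lattice dual to $L^{1/m}\mathcal O$. Since $\Lambda_L=L^{-1/m}\Lambda_1$, its covolume $w_L$ is a constant times $L^{-\beta m}$, and a fixed bounded set contains $\lesssim L^{\beta m}$ of its points. Define the cubature error
$$\mathcal E_L(F)=w_L\sum_{X\in\Lambda_L}F(X)-\int_\Mb F(X)\,dX.$$
The spacing of $\Lambda_L$ is about $L^{-1/m}$. Nevertheless, the next lemma shows that it resolves dependence on $Xu$ down to the scale $1/L$, uniformly in the vector $u$. We write $\partial_Y$ for the derivative in the direction $Y$.

\begin{lemma}\label{cub}
Let $u\in\Hb^m$ and $1/L\le\rho\le1$, and fix an integer $q>\beta m^2$. Suppose that $F\in C_c^\infty(\Mb)$ satisfies $\|\partial_Y^qF\|_{L^1}\le H\rho^{-q}$ for all unit $Y\in\Mb$, and $\|\partial_Y^qF\|_{L^1}\le H$ for all unit $Y$ with $Yu=0$. Then
$$|\mathcal E_L(F)|\lesssim H(L\rho)^{-q/m},$$
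with a constant independent of $u$, $F$ and $H$.
\end{lemma}

\begin{proof}
We may assume $\|u\|=1$; if $u=0$, the hypothesis holds with any unit vector in its place. Let $M=I-(1-\rho)uu^*$, so that $\det M=\rho$. Split $\Xi\in\Mb$ orthogonally into $\Xi_1=\Xi uu^*$ and $\Xi_2=\Xi-\Xi_1$. Then $\Xi_2u=0$ and $\Xi M=\rho\,\Xi_1+\Xi_2$. Integrating by parts in the direction of $\Xi_1$ or $\Xi_2$ gives, for $\Xi\ne0$,
$$|\widehat F(\Xi)|\le H\big(2\pi\max\{\rho\|\Xi_1\|,\|\Xi_2\|\}\big)^{-q}\le H\|\Xi M\|^{-q}.$$
By Poisson summation,
$$|\mathcal E_L(F)|\le H\sum_{0\ne Z\in L^{1/m}\mathcal OM}\|Z\|^{-q}.$$
Every nonzero $Z$ in this lattice has $|\det Z|\ge L\rho$, and hence $\|Z\|\ge(L\rho)^{1/m}$. The lattice is therefore $(L\rho)^{1/m}$-separated. By volume comparison, it has $\lesssim2^{j\beta m^2}$ points of norm at most $2^j(L\rho)^{1/m}$. Summing over dyadic shells completes the proof.
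\end{proof}

\subsection{From matrices to subspaces}

Let $X'$ be the upper left $n\times k$ block of $X\in\Mb$, and let
$$W(X)=\{(y,X'y):y\in\Hb^k\}\in G(k,d).$$
The map $X'\mapsto W(X)$ is a chart of $G(k,d)$ in which $\Gamma_{k,d}$ has a smooth positive density. For a unit vector $x=(u,v)\in\Hb^k\times\Hb^n$, put $t_x(X)=\dist(x,W(X))^2$. Then
\begin{equation}\label{dist}
t_x(X)=\big\langle(I+X'X'^*)^{-1}z,z\big\rangle,\qquad z=X'u-v.
\end{equation}
We regard $u$ as a vector in $\Hb^m$ by appending zeros. Then $z$ is constant along every direction $Y$ with $Yu=0$.

For $X$ in a fixed bounded set we have $t_x\asymp\|z\|^2$. Let $\rho\lesssim1$ and let $Y$ be a unit matrix. At the points of that set where $t_x\lesssim\rho^2$, differentiating \eqref{dist} gives, for each fixed $j$,
\begin{equation}\label{deriv}
|\partial_Y^j(t_x/\rho^2)|\lesssim\rho^{-j},\qquad\text{and}\qquad|\partial_Y^j(t_x/\rho^2)|\lesssim1\ \text{ if }Yu=0.
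\end{equation}

\begin{lemma}\label{plate}
Fix $A>0$, $\psi\in C_c^\infty(\Mb)$, and $\phi\in C^\infty[0,\infty)$ vanishing on $[4,\infty)$. If $x\in\Sb^{d-1}$ and $1/L\le\rho\le1$, then $F=\psi\,\phi(t_x/\rho^2)$ satisfies
$$\|F\|_{L^1}\lesssim\rho^{\beta n}\qquad\text{and}\qquad|\mathcal E_L(F)|\lesssim\rho^{\beta n}(L\rho)^{-A}.$$
\end{lemma}

\begin{proof}
The density of $\Gamma_{k,d}$ in the chart is bounded below on compact sets. So, by \eqref{tube}, the support of $F$ has Lebesgue measure $\lesssim\rho^{\beta n}$. This gives the first bound. Together with \eqref{deriv} and the chain rule, it also shows that Lemma \ref{cub} applies with $H\lesssim\rho^{\beta n}$ for any fixed $q>\beta m^2$. Take $q\ge Am$.
\end{proof}

Finitely many orthogonal or unitary images of the chart cover $G(k,d)$. Take a smooth partition of unity subordinate to this cover. Multiply each piece by the density of $\Gamma_{k,d}$, and by a smooth compactly supported probability density in the entries of $X$ outside $X'$, if there are any. This produces finitely many isometries $O_i$ and nonnegative $\psi_i\in C_c^\infty(\Mb)$ with
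\begin{equation}\label{atlas}
\Gamma_{k,d}=\sum_i\int_\Mb\psi_i(X)\,\delta_{O_iW(X)}\,dX.
\end{equation}
Our weighted family of subspaces is
\begin{equation}\label{frame}
\mu_L=w_L\sum_i\sum_{X\in\Lambda_L}\psi_i(X)\,\delta_{O_iW(X)}.
\end{equation}
It has at most $C_2L^{\beta m}$ atoms, for a constant $C_2$. For $A,\phi,x,\rho$ as in Lemma \ref{plate}, applying that lemma at the points $O_i^*x$ gives
\begin{equation}\label{equi}
\Big|\int\phi\big(\dist(x,W)^2/\rho^2\big)\,d(\mu_L-\Gamma_{k,d})(W)\Big|\lesssim\rho^{\beta n}(L\rho)^{-A}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Only the upper bounds remain. Let $L=2^J$, and write $t=\dist(x,W)^2\in[0,1]$. Fix $A>2s+\beta n$ and a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$.

{\em Step I.} Suppose $s>0$. The function $\phi(t)=t^s(\chi(t)-\chi(4t))$ is smooth, and for $0\le t\le1$,
$$t^s=\sum_{j=0}^{J-1}4^{-js}\phi(4^jt)+t^s\chi(L^2t).$$
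By \eqref{equi}, the sum contributes at most a constant times
$$\sum_{j=0}^{J-1}2^{-j(2s+\beta n)}2^{-(J-j)A}\lesssim L^{-2s-\beta n}$$
to $|U_s^{\mu_L}(x)-\gamma_s|$. The last term lies between $0$ and $(2/L)^{2s}\chi(L^2t)$. By \eqref{tube} and \eqref{equi}, its integral against either measure is $\lesssim L^{-2s-\beta n}$. Therefore
\begin{equation}\label{up1}
\|U_s^{\mu_L}-\gamma_s\|_\infty\lesssim L^{-2s-\beta n}.
\end{equation}

{\em Step II.} Suppose $s=0$. The function $h(t)=(1-\chi(4t))\log t$ is smooth on $[0,\infty)$. Put $h_j(t)=h(4^jt)-j\log4$. Then
\begin{equation}\label{logmaj}
0\le h_J(t)-\log t\le\max\{0,-\log(L^2t)\}.
\end{equation}
The smooth function $\phi(t)=h(4t)-h(t)-\log4$ vanishes for $t\ge1$, and for $0\le t\le1$,
$$h_J(t)=h(t)\chi(t)+\sum_{j=0}^{J-1}\phi(4^jt).$$
Summing \eqref{equi} as in Step I gives $|\int h_J(t)\,d(\mu_L-\Gamma_{k,d})|\lesssim L^{-\beta n}$. By \eqref{tube}, the right side of \eqref{logmaj} has integral $\lesssim L^{-\beta n}$ against $\Gamma_{k,d}$. Therefore
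\begin{equation}\label{up0}
U_0^{\mu_L}(x)\le\int h_J(t)\,d\mu_L\le\gamma_0+CL^{-\beta n}.
\end{equation}

{\em Step III.} Taking $\phi=\chi$ and $\rho=1$ in \eqref{equi} shows that $\mu_L$ has mass $1+O(L^{-A})$. For large $L$, the bounds \eqref{up1} and \eqref{up0} thus remain valid after $\mu_L$ is normalized to a probability measure. Since $k\le d/2$, we have $m=n$. For large $N$, let $L$ be the largest power of two with $C_2L^{\beta n}\le N$. The normalized measure lies in $\mathcal M_N$ and does not depend on $s$, and $L^{-2s-\beta n}\asymp N^{-1-2s/(\beta n)}$. Now apply \eqref{excess}. The finitely many remaining values of $N$ are covered by enlarging the constants.
\end{proof}

\begin{remark}
The fusion frames in Theorem \ref{main} can be made exactly tight for large $N$. Let $\mu$ be the normalization of $\mu_L$, let $Z=\frac kdI-\int P_W\,d\mu$, and let $e$ be the operator norm of $Z$. By \eqref{equi} with $\rho=1$ and $\phi(t)=t\chi(t)$, we have $e\lesssim L^{-A}$ for every fixed $A$. If $e>0$, then $\frac kdI+Z/(ed)$ has trace $k$ and eigenvalues in $[0,1]$. So it equals $\int P_W\,d\mu'$ for some $\mu'\in\mathcal M_d$ whose subspaces are spanned by eigenvectors. The fusion frame $(\mu+ed\cdot\mu')/(1+ed)$ is tight and still satisfies \eqref{up1} and \eqref{up0}.
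\end{remark}

\section{Subspaces of dimension $k>d/2$}\label{large-sec}

When $k>d/2$, the family \eqref{frame} uses about $L^{\beta k}$ lattice points, and \eqref{up1} does not reach the exponent $\kappa$. We gain the missing factor by replacing each lattice point with a small random cluster, as in \cite{BL}.

\begin{proof}[Proof of Theorem \ref{large}]
By Theorem \ref{lower} and \eqref{excess}, it remains to bound $T_s(N)$ from above. Here $m=k$. Fix $0<\epsilon'<1$ and an integer $p>2s+\beta n$. For $L\ge2$, put $\theta=L^{\epsilon'-1}$.

{\em Step I.} Let $\zeta$ be a probability measure on $\Mb$ with a smooth density supported in the closed unit ball. Consider the probability measures on this ball that agree with $\zeta$ on real polynomials of degree less than $p$. They form a convex set that is compact and metrizable in the weak-$*$ topology. An extreme point of this set is supported on at most as many points as the dimension of the polynomial space. By Choquet's theorem, there is a random extreme point $\omega$ with $\E\omega=\zeta$.

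Take independent copies $\omega_{i,X}$ of $\omega$, and define
$$\mu=w_L\sum_i\sum_{X\in\Lambda_L}\int\psi_i(X+\theta Y)\,\delta_{O_iW(X+\theta Y)}\,d\omega_{i,X}(Y).$$
Only points $X$ in a fixed bounded set $\mathcal B$ contribute. So every realization of $\mu$ has $\lesssim L^{\beta k}$ atoms and mass $\lesssim1$. Fix $x\in\Sb^{d-1}$, and let $t_i=t_{O_i^*x}$ and $F_i=\psi_it_i^s$. Then
$$U_s^\mu(x)=w_L\sum_i\sum_{X\in\Lambda_L}\int F_i(X+\theta Y)\,d\omega_{i,X}(Y).$$

{\em Step II.} We estimate the mean. Let $\bar F_i(X)=\int F_i(X+\theta Y)\,d\zeta(Y)$, which is smooth and has the same integral as $F_i$. By \eqref{atlas},
$$\E U_s^\mu(x)-\gamma_s=\sum_i\mathcal E_L(\bar F_i).$$
Differentiating the density of $\zeta$ gives $\|\partial_Y^q\bar F_i\|_{L^1}\lesssim\theta^{-q}$ for all unit $Y$. Now write $O_i^*x=(u,v)$ and suppose $Yu=0$. The vector $z$ in \eqref{dist} is constant along $Y$. Along such a line, either $t_i=0$, or $t_i^s$ is $\|z\|^{2s}$ times a function with uniformly bounded derivatives on $\mathcal B$. Hence $\|\partial_Y^q\bar F_i\|_{L^1}\lesssim1$. Lemma \ref{cub} with $\rho=\theta$ gives
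\begin{equation}\label{mean}
|\E U_s^\mu(x)-\gamma_s|\lesssim L^{-\epsilon'q/k},
\end{equation}
where $q$ may be fixed as large as we wish.

{\em Step III.} The difference $U_s^\mu(x)-\E U_s^\mu(x)$ is the sum of the independent centered random variables
$$Z_{i,X}=w_L\int F_i(X+\theta Y)\,d(\omega_{i,X}-\zeta)(Y).$$
With $\rho=\theta+t_i(X)^{1/2}$, we claim that
\begin{equation}\label{zbound}
|Z_{i,X}|\lesssim L^{-\beta k}\rho^{2s}(\theta/\rho)^p.
\end{equation}
Indeed, $t_i^{1/2}$ is Lipschitz on bounded sets, uniformly in $x$. If $\rho\le C\theta$, then $|F_i|\lesssim\theta^{2s}$ on the $\theta$-ball about $X$, which gives \eqref{zbound}. If $\rho>C\theta$ with $C$ large, then $t_i\asymp\rho^2$ on this ball. By \eqref{deriv}, the derivatives of $F_i$ of order $p$ are $\lesssim\rho^{2s-p}$ there. Taylor's theorem and the matching moments again give \eqref{zbound}.

Apply Lemma \ref{plate} with $\phi=\chi$ and a cutoff $\psi\ge\mathbf 1_{\mathcal B}$. It shows that for $\rho\ge1/L$, there are $\lesssim L^{\beta k}\rho^{\beta n}$ points $X\in\Lambda_L\cap\mathcal B$ with $t_i(X)\le\rho^2$. Since $2p>4s+\beta n$, summing over dyadic ranges of $\rho$ gives
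$$\sum_{i,X}\|Z_{i,X}\|_\infty^2\lesssim L^{-\beta k}\theta^{4s+\beta n}=:S^2.$$

{\em Step IV.} By Hoeffding's inequality, for each fixed $x$ and each $C_3>0$,
$$\Pr\big[\,|U_s^\mu(x)-\E U_s^\mu(x)|>C_3S\sqrt{\log L}\,\big]\le2L^{-C_3^2/C}.$$
All realizations of $U_s^\mu$ are uniformly H\"older continuous of order $\min\{1,2s\}$. So there is a fixed net of $L^{O(1)}$ points of the sphere on which their values determine them up to an error $S$. Take $C_3$ large, apply a union bound over this net, and use \eqref{mean} with $q$ large. This gives a realization with
$$\|U_s^\mu-\gamma_s\|_\infty\lesssim S\sqrt{\log L}=L^{-\beta d/2-2s+\epsilon'(2s+\beta n/2)}\sqrt{\log L}.$$
Integrating over the sphere shows that the mass of $\mu$ is $1+O(S\sqrt{\log L})$, so normalization preserves the bound for large $L$. Finally, take $L$ to be a small constant times $N^{1/(\beta k)}$, and take $\epsilon'$ small in terms of $\epsilon$.
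\end{proof}

\section{Examples and questions}\label{ex-sec}

\begin{example}[Three-dimensional subspaces of $\R^6$]
The sphere $\Sb^5$ has no fibration by great $2$-spheres, and $G(3,6)$ has dimension nine. Still, Theorem \ref{main} gives $E_0(N)\asymp N^{-1}$ and $E_{1/2}(N)\asymp N^{-4/3}$, which are the same orders as for lines in $\R^4$.

The lattice can be taken from a classical cyclic algebra. Let $a,b,c$ range over $\mathbb Z[2\cos(2\pi/7)]$, and let primes denote successive Galois conjugates. Then $\mathcal O$ consists of the matrices
$$\begin{pmatrix}a&2c'&2b''\\ b&a'&2c''\\ c&b'&a''\end{pmatrix}.$$
In terms of the field norm and trace, the determinant is the integer
$$\operatorname{Nm}(a)+2\operatorname{Nm}(b)+4\operatorname{Nm}(c)-2\operatorname{Tr}(ab'c'').$$
Suppose it vanishes. Since $2$ is inert, reduction modulo $2$, $4$ and $8$ shows in turn that $2$ divides $a$, $b$ and $c$. By descent, $a=b=c=0$.
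\end{example}

\begin{example}[Error moments]
Let $k\le d/2$, let $s>0$ be a noninteger, and let $\mu\in\mathcal M_N$ be the measure from Theorem \ref{main}. Take $N$ large enough that $e=\|U_s^\mu-\gamma_s\|_\infty\le\gamma_s/2$. Conditioning on the previous iterate in \eqref{alg} gives
$$(\gamma_s-e)^j\|x-x_0\|^{2s}\le\E\|x-x_j\|^{2s}\le(\gamma_s+e)^j\|x-x_0\|^{2s}.$$
So, for every signal, these $N$ subspaces reproduce the error moment of the invariant distribution within a constant factor for $N^{1+2s/(\beta(d-k))}$ iterations.
\end{example}

\begin{example}[Minkowski sums of discs]
Let $\Hb=\R$ and $1\le n<d$. A centered round disc of radius $r_i$ in the $n$-dimensional space $W_i^\perp$ has support function $r_i\dist(x,W_i)$. If a sum of such discs is within Hausdorff distance $e\le1/2$ of the unit ball, then integration over the sphere gives $|\gamma_{1/2}\sum_ir_i-1|\le e$. It follows that the least Hausdorff distance between the unit ball and a sum of $N$ such discs is comparable to $T_{1/2}(N)$. By Theorems \ref{main} and \ref{large}, this distance is
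$$\asymp N^{-1-1/n}\ \text{ if }n\ge d/2,\qquad\text{and}\qquad N^{-\frac{d+2}{2(d-n)}+o(1)}\ \text{ if }n<d/2.$$
For $n=1$ this recovers the exponent of \cite{BLM}, and in that case the $o(1)$ is known to be unnecessary \cite{M,Si}.
\end{example}

Two problems are left open.

\begin{question}
Let $k>d/2$. For noninteger $s>0$, is $E_s(N)=N^{-\kappa+o(1)}$? What is the order of $E_0(N)$?
\end{question}

\begin{question}
The weights in \eqref{frame} are unequal. Can the rates in Theorem \ref{main} be attained with equal weights for every $k\le d/2$?
\end{question}

\end{document}
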